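\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf ON COLLAGES AND THE LOSS OF VARIABILITY IN TEXTURE GENERATION WITH RANDOM ONE LAYER CNNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Textures can be generated by approximately matching the Gram matrix of one ReLU layer with random filters. We ask which images achieve such a match. We use circular convolution, no bias, pixel values in a fixed positive interval, and an exemplar with $n$ pixels whose patches are in general position. Energy is measured in units of the sampling error $n^{-1/2}$. The following statements hold up to factors that are at most $n^{\eta}$, for any given $\eta>0$, when the exemplar contains independent pixel noise and the filter size is a large enough constant. With at least $\sqrt n$ filters, with high probability, every image of energy $\eps$ on every canvas is approximately a collage of pieces of the exemplar of side $1/\eps$, with slowly varying contrast. As a consequence, the one random layer controls the Gram matrix of any fixed bias-free deep ReLU network, trained or not. For textures generated locally from independent noise, large canvases and $n^{-1/2}\le\eps\le1$, we also find the variability that remains. The entropy per pixel is of order $\eps^2$ above $\sqrt n$ filters, and of order one below.

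\medskip\noindent
Key Words - Texture Generation, Random Weights, Gram Matrix, Memorization
\end{abstract}

\section{Introduction}

Gatys et al.\ [1] generate a texture by searching for an image whose CNN features have nearly the same Gram matrices as those of an exemplar. Ustyuzhaninov et al.\ [2] found that a single layer of random filters is enough. Their samples have three features that call for explanation. They contain structures much larger than the filters, they score well under the loss of a deep pretrained network that played no part in making them, and they vary less than samples from the deep model.

Mongia et al.\ [3] began the theory of this model. They showed that without a nonlinearity the Gram matrix sees only Fourier magnitudes. With a ReLU they considered one dimensional signals whose shifts are linearly independent, and filters as long as the signal. As the number of filters grows, with probability tending to one, the only inputs of zero energy are the shifts of the signal. However, an algorithm that produces new textures does not return these inputs. It returns images of small positive energy. The nature of such images, the general ReLU case and the role of further layers are all left open in [3].

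So which images have small energy, and how many of them are there?

We answer this for images, local filters and canvases of any size. We assume that pixel values are bounded away from zero and that the patches of the exemplar are in general position. Section 2 makes this precise through a parameter $L$, and in this paragraph we ignore powers of $L$. In Section 3 we show that the Gram matrix of $\sqrt n$ random filters can certify that the patches of an image lie close to the $n$ patches of the exemplar. In Section 4 we deduce the main result: the energy of an image bounds the density of its seams when it is read as a collage of the exemplar. We then show that the energy bounds the Gram error of any fixed bias-free deep network. In Section 5 we count the images of energy at most $\eps$, for random textures and large canvases. The count shows that both the size of the pieces and the threshold of $\sqrt n$ filters are sharp in that setting. The results concern all images of low energy, however they are found. We do not prove that gradient descent finds one.

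\section{Preliminaries}

Fix a filter size $f\ge2$ and a black level $0<b<1$, and put $d=f^2$. An \emph{image} is a function from a square discrete torus of side at least $f$ to $[b,1]$. The exemplar $x$ has $n$ pixels, indexed by $j$. A generated image $y$ has $M$ pixels, indexed by $t$. The \emph{patch} of $y$ at $t$ is
\[
p_t(y)=(y_{t+o})_{o\in\{0,\dots,f-1\}^2}\in\mathbb R^d .
\]
Its \emph{core} $\check p_t(y)$ is the part with $o\in\{0,\dots,f-2\}^2$. We write $|\cdot|$ for the Euclidean norm and $\RR(s)=\max(s,0)$.

As in [3], the filters $w_1,\dots,w_N$ are independent and uniform on $[-1,1]^d$. The Gram matrix and the energy are
\begin{equation}
G^y_{il}=\frac1M\sum_t\RR(w_i\cdot p_t(y))\,\RR(w_l\cdot p_t(y)),
\qquad
E(y)=\frac{\sqrt n}{N}\,\|G^y-G^x\|_F .
\end{equation}
For $M=n$ this is the energy of [3], rescaled. If $x$ and $y$ are independent samples of the same size of a texture with finite range of dependence, then $E(y)$ is bounded in mean square. Thus small energy means matching the exemplar better than the usual sampling error.

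The uniqueness theorem of [3] assumes that all shifts of $x$ are linearly independent. We use a local and quantitative form of that assumption. Let $k\ge2$ be even. We call $x$ \emph{$(k,L)$-generic} if $L\ge n^{1/k}$ and
\begin{equation}\label{gen}
\Big|\sum_j z_j\,\check p_j(x)\Big|\ge \frac{|z|}{L}
\quad\text{for every $z\in\mathbb R^n$ with at most $k$ nonzero entries.}
\end{equation}
Any image with no two proportional cores is $(2,L)$-generic for some $L$. Our bounds lose a factor $L^C$ with $C$ absolute. The first lemma shows that pixel noise makes this factor at most $n^\eta$ once $k\ge C/\eta$ and $f$ is a large enough constant.

\begin{lemma}\label{noise}
Suppose the pixels of $x$ are independent, with densities bounded by a fixed constant. If $(f-1)^2\ge4k^3$, then $x$ is $(k,n^{1/k})$-generic with probability tending to one as $n\to\infty$, uniformly over such densities.
\end{lemma}

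\begin{proof}
Put $L=n^{1/k}$. Fix a unit vector $z$ supported on $j_1,\dots,j_k$, ordered so that $|z_{j_1}|\ge k^{-1/2}$. Join two core offsets if they differ by $\pm(j_l-j_1)$ for some $l>1$. This graph has degrees at most $2k-2$, so it has an independent set $I$ of size $2k^2$. Condition on all pixels outside $j_1+I$. The coordinates of $\sum z_j\check p_j(x)$ indexed by $I$ are then independent with bounded densities. Hence this vector has norm at most $2/L$ with probability $O(L^{-2k^2})$.

There are at most $n^k=L^{k^2}$ supports. For each it suffices to test a net of mesh $1/(Lf\sqrt k)$, which has $O(L^k)$ points. Since $k^2+k<2k^2$, a union bound finishes the proof.
\end{proof}

In Sections 3 and 4, $x$ is a fixed $(k,L)$-generic image and $L\ge L_0(f,k,b)$ is large. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le L^CY$. Constants written $c$ or $O(\cdot)$ may depend on $f,k,b$.

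Put $q_j=p_j(x)/|p_j(x)|$. For $p\ne0$, let $j(p)$ be the index of the line $\mathbb Rq_j$ nearest to $p$, with ties broken in a fixed order. By \eqref{gen} and $|p_j(x)|\le f\le L$,
\begin{equation}\label{sep}
\Big|\sum_j z_jq_j\Big|\ge L^{-2}|z|\quad\text{for all $z$ with at most $k$ nonzero entries.}
\end{equation}
In particular, at most one $q_j$ lies within $L^{-2}/2$ of any given line through the origin.

\section{Theory for Random ReLU Filters}

For $A\in\mathbb R^{N\times N}$ let
\[
g_A(p)=\sum_{i,l}A_{il}\,\RR(w_i\cdot p)\,\RR(w_l\cdot p).
\]
The averages of $g_A$ over the patches of $y$ and of $x$ differ by $\langle A,G^y-G^x\rangle$. We will find a matrix $A$ of small norm for which $g_A$ has a well of prescribed shape at each patch of $x$. There are two difficulties. The $N^2$ products are strongly dependent, and $g_A$ has kinks very close to the bottoms of the wells. We will arrange that the closest kinks all bend upward.

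First we choose the weights. Put
\[
\lambda=L^3,\qquad B=L^{30},\qquad \Omega=L^{10}\sqrt n\le L^{6k}.
\]
Let $Z$ be standard normal and $F(\omega)=\Ex[\cos(\omega Z)\RR(Z)]$. Integration by parts gives, as $\omega\to\infty$,
\begin{equation}\label{asy}
\sqrt{2\pi}\,F(\omega)\sim-\omega^{-2},\qquad
\sqrt{2\pi}\,F'(\omega)\sim2\omega^{-3},\qquad
\sqrt{2\pi}\,\Ex[\sin(\omega Z)\one_{Z>0}]\sim\omega^{-1}.
\end{equation}
Define
\[
h(s)=c_h\int_\lambda^\Omega\frac{\cos(\omega s)}{\sqrt\omega}\,d\omega,
\qquad
\rho(s)=\min\big(\sqrt\Omega,\,|s|^{-1/2}\big),
\]
where $c_h$ is chosen so that $\Ex[h(Z)\RR(Z)]=-1$. By \eqref{asy}, $c_h$ is positive and of order $\lambda^{3/2}$. The Fresnel integral $\int_0^Xt^{-1/2}\cos t\,dt$ is positive for all $X>0$ and tends to $\sqrt{\pi/2}$, so it is of order $\min(1,\sqrt X)$. Writing $\int_\lambda^\Omega=\int_0^\Omega-\int_0^\lambda$, we get
\begin{equation}\label{hb}
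|h(s)|\le L^5\rho(s)\ \text{ for all }s,\qquad h(s)\ge\rho(s)\ \text{ for }|s|\le L^{-4}.
\end{equation}

Let $u,v$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
\[
\Gamma_j=\Ex[\sin(\lambda u\cdot q_j)\one_{u\cdot q_j>0}\,uu^\top],\qquad
\chi_j(u)=\sin(\lambda u\cdot q_j)\,\Gamma_j^{-1}u,\qquad
h_j(u)=h(u\cdot q_j).
\]
The matrix $\Gamma_j$ acts as $-F'(\lambda)$ on $q_j$ and as $\Ex[\sin(\lambda Z)\one_{Z>0}]$ on $q_j^\perp$. So it is invertible, and $\|\Gamma_j^{-1}\|=O(L^9)$ in operator norm. Given symmetric $d\times d$ \emph{targets} $Q_j$ with $\|Q_j\|\le2$, the weight of a pair of filters will be a truncation of
\[
K^0(u,v)=B\Big(2\pi-\sum_jh_j(u)h_j(v)\Big)+\sum_j\chi_j(u)^\top Q_j\chi_j(v).
\]
We test it against the functions $\beta_{e,p}(u)=\one_{u\cdot e>0}\,(u\cdot p)$, where $e\ne0$. Note that $\beta_{p,p}(u)=\RR(u\cdot p)$. For a kernel $K$ we write $K\beta(u)=\Ex_v[K(u,v)\beta(v)]$.

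\begin{lemma}\label{trunc}
There are a set $U\subset\{|u|\le L\}$ with $\Pb(u\notin U)\le2\Omega^{-50}$, and a symmetric kernel $K$ vanishing outside $U\times U$ with $|K|\lesssim\Omega$, for which the following holds. If $\beta=\beta_{e,p}$, $|p|\le2$, $j=j(e)$ and $u\in U$, then
\begin{equation}\label{loc}
K\beta(u)=2\pi B\,\Ex\beta-B\,h_j(u)\,\Ex[h_j\beta]+\chi_j(u)^\top Q_j\,\Ex[\chi_j\beta]+O(\Omega^{-10}).
\end{equation}
In particular $\|K\beta\|_\infty\lesssim\sqrt\Omega$.
\end{lemma}

\begin{proof}
The Gaussian mean of a polynomial times $e^{\mathrm i u\cdot\zeta}$ is a polynomial in $\zeta$ times $e^{-|\zeta|^2/2}$. If $|\zeta|\ge L/2$, it is $O(e^{-L})$ even after multiplication by a fixed power of $\Omega$. We call such terms negligible.

We first bound the $k$th moment of $K^0$. We have
\[
\Ex\Big(\sum_jh_j(u)h_j(v)\Big)^k=\sum_{j_1,\dots,j_k}\big(\Ex\, h_{j_1}\cdots h_{j_k}\big)^2 .
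\]
The product $h_{j_1}\cdots h_{j_k}$ is a superposition of waves with frequencies $\sum_l\pm\omega_lq_{j_l}$, where $\omega_l\ge\lambda$. If some index occurs exactly once, all these frequencies have length at least $L$ by \eqref{sep}, and the term is negligible.

Otherwise there are $i\le k/2$ distinct indices, each occurring at least twice. By \eqref{sep}, each of the $i$ variables $u\cdot q_j$ has conditional variance at least $L^{-4}$ given the others. So the conditional mean of $\rho(u\cdot q_j)^2$ is $O(L^2\log\Omega)\le L^3$. Using \eqref{hb} and $\rho\le\sqrt\Omega$ we obtain
\[
|\Ex\, h_{j_1}\cdots h_{j_k}|\le L^{5k+3i}\,\Omega^{k/2-i}.
\]
There are $O(n^i)=O(\Omega^{2i})$ such tuples, so the whole sum is at most $(L^C\Omega)^k$.

Expand the $k$th power of $\sum_j\chi_j(u)^\top Q_j\chi_j(v)$ in the same way. Tuples with an index occurring once are again negligible. The other $O(n^{k/2})$ tuples contribute at most $L^{Ck}$ each. Thus $(\Ex|K^0|^k)^{1/k}\lesssim\Omega$. As $\Omega\le L^{6k}$, Markov's inequality gives a level $T\lesssim\Omega$ with $\Pb(|K^0|>T)\le\Omega^{-100}$.

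Let $U$ be the set of $u$ with $|u|\le L$ and $\Pb_v(|K^0(u,v)|>T)\le\Omega^{-50}$. It has the stated probability by Markov's inequality. Put $K=K^0$ where $u,v\in U$ and $|K^0|\le T$, and $K=0$ elsewhere. For $u\in U$ we have $\Pb_v(K\ne K^0)\le3\Omega^{-50}$. Also $|K^0(u,v)|\le\Omega^5(1+|u||v|)$. By Cauchy--Schwarz, $K\beta(u)=K^0\beta(u)+O(\Omega^{-10})$.

Finally let $j'\ne j(e)$. The component of $q_{j'}$ orthogonal to $e$ has length at least $L^{-2}/2$. Integrating first over $e^\perp$ shows that $\Ex[h_{j'}\beta]$ and $\Ex[\chi_{j'}\beta]$ are negligible. This gives \eqref{loc}. The last claim follows from \eqref{hb}, because $|s|^{-1/2}$ is integrable near zero.
\end{proof}

Next we replace expectations by the actual filters. Given that a filter lies in the shell $\frac12\le|w|\le1$, its direction is uniform. Rescaling it to an independent random length with the law of $|u|$ makes it standard Gaussian. A \emph{batch} consists of $2m$ vectors $u_1,\dots,u_m,v_1,\dots,v_m$ obtained in this way from distinct filters. Put
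\[
S(\alpha,\beta)=\frac1{m^2}\sum_{i,l}\alpha(u_i)K(u_i,v_l)\beta(v_l).
\]

\begin{lemma}\label{conc}
Let $|K|\le T$, $|\alpha|,|\beta|\le1$ and $\Pb(\alpha\ne0)\le\mu$, where $1\le1/\mu\le T\le m$. Suppose $\|K\beta\|_\infty\le\sqrt T$ and $\|K\alpha\|_\infty\le\sqrt{\mu T}$. Then with probability at least $1-e^{-L^2}$,
\[
|S(\alpha,\beta)-\Ex S(\alpha,\beta)|\le L^4\sqrt{\mu T/m}.
\]
\end{lemma}

\begin{proof}
Write $S-\Ex S$ as the sum of three terms: the centered average of $\alpha(u_i)K\beta(u_i)$, the centered average of $\beta(v_l)K\alpha(v_l)$, and the double average centered in each variable separately. Symmetrization replaces each centering by independent random signs, at the cost of a factor $2$ in the $r$th moment norm $\|\cdot\|_r$. By the Khintchine--Bonami inequality [15], a polynomial $X$ of degree $i$ in random signs satisfies $\|X\|_r\le r^{i/2}\|X\|_2$ for $r\ge2$.

The number $\nu$ of indices with $\alpha(u_i)\ne0$ is binomial, so $\|\nu\|_r\le C(m\mu+r)\le Crm\mu$. The three terms therefore have norms at most
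\[
Cr\sqrt{\mu T/m},\qquad C\sqrt{r\mu T/m},\qquad Cr^{3/2}\sqrt\mu\,T/m .
\]
Use $T\le m$, take $r=L^2$ and apply Markov's inequality.
\end{proof}

Freezing the ReLUs of $g_A$ in the state they have at $q_j$ gives a quadratic form. Let $H_j(A)$ be its symmetric matrix:
\[
p^\top H_j(A)\,p=\sum_{i,l}A_{il}\,\beta_{q_j,p}(w_i)\,\beta_{q_j,p}(w_l).
\]
It is linear in $A$, and the form equals $g_A$ on the ray through $q_j$. Call a nonzero vector $p$ with nonnegative entries \emph{near} if its distance to $\mathbb Rq_{j(p)}$ is less than $L^{-6}|p|$, and \emph{far} otherwise. Call $A$ \emph{admissible} if
\[
g_A(p)\ge|p|^2\ \text{ for far }p,\qquad g_A(p)\ge p^\top H_{j(p)}(A)\,p\ \text{ for near }p.
\]
A combination of admissible matrices with nonnegative weights of sum at least one is admissible.

\begin{lemma}\label{batch}
Fix targets with $\|Q_j\|\le2$, and let $m\ge L^C\Omega$ with $C$ large enough. With probability at least $1-e^{-L^2/2}$, one batch gives an admissible $A$ with $\|A\|_F\lesssim\Omega/m$ and $\|H_j(A)-Q_j\|\le1$ for all $j$.
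\end{lemma}

\begin{proof}
Give the pair of filters behind $u_i,v_l$ the weight $K(u_i,v_l)/m^2$ times their two rescaling factors. These factors are at most $2L$ on $U$, so $\|A\|_F\lesssim\Omega/m$. Moreover
\[
g_A(p)=S(\beta_{p,p},\beta_{p,p}),\qquad p^\top H_j(A)\,p=S(\beta_{q_j,p},\beta_{q_j,p}).
\]
All quantities estimated below are Lipschitz in $p$, for $|p|\le2$, with constant $\lesssim\Omega$. We never need an accuracy finer than $\Omega^{-2}$. So it suffices to work on nets of mesh $\Omega^{-C}$. Over all $j$ these have at most $e^L$ points, and each point will fail with probability $O(e^{-L^2})$.

Setting a test function to zero outside $U$ does not change $S$, and makes $\beta=\beta_{e,p}$ bounded by $2L$. Lemma \ref{conc}, with $\mu=1$ and a suitable $T\lesssim\Omega$, then gives $|S(\beta,\beta)-\Ex S(\beta,\beta)|\le\frac14$. Integrating \eqref{loc} against $\beta$ gives, with $j=j(e)$,
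\begin{equation}\label{mean}
\Ex S(\beta,\beta)=B\big(2\pi(\Ex\beta)^2-(\Ex[h_j\beta])^2\big)+\Ex[\chi_j\beta]^\top Q_j\,\Ex[\chi_j\beta]+O(\Omega^{-10}).
\end{equation}

\emph{The frozen forms.} For $\beta=\beta_{q_j,p}$ we have
\[
\Ex\beta=\frac{q_j\cdot p}{\sqrt{2\pi}},\qquad \Ex[h_j\beta]=-q_j\cdot p,\qquad \Ex[\chi_j\beta]=p.
\]
So \eqref{mean} equals $p^\top Q_jp+O(\Omega^{-10})$, and $\|H_j(A)-Q_j\|\le1$.

\emph{Far vectors.} Let $p$ be a far unit vector, $j=j(p)$, and let $\theta\in[0,\pi/2]$ be the angle between $p$ and $q_j$. For $\beta=\beta_{p,p}$ we have $2\pi(\Ex\beta)^2=1$ and
\[
\Ex[h_j\beta]=c_h\int_\lambda^\Omega e^{-\omega^2\sin^2\theta/2}\,F(\omega\cos\theta)\,\frac{d\omega}{\sqrt\omega}.
\]
By \eqref{asy}, the ratio $|F(\omega\cos\theta)/F(\omega)|$ is $1+O(\sin^2\theta)$ for $\theta\le\pi/3$ and $O(\omega^2)$ otherwise. In both cases it is at most $e^{\omega^2\sin^2\theta/4}$. Since $F<0$ on $[\lambda,\Omega]$, the normalization of $h$ gives
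\[
|\Ex[h_j\beta]|\le e^{-\lambda^2\sin^2\theta/4}\le e^{-L^{-6}/4}.
\]
Hence \eqref{mean} is at least $BL^{-6}/4-O(L^{18})\ge2$, and $g_A(p)\ge1$.

\emph{Near vectors.} By homogeneity take $p=q_j+z$ with $z\perp q_j$ and $|z|\le2L^{-6}$. Then $j(p)=j$. Put
\[
\Delta=\beta_{p,p}-\beta_{q_j,p},\qquad \bar\beta=\tfrac12(\beta_{p,p}+\beta_{q_j,p}).
\]
Formula \eqref{loc} applies to both functions by linearity, and
\[
g_A(p)-p^\top H_j(A)\,p=S(\Delta,\bar\beta)+S(\bar\beta,\Delta).
\]
The two terms have the same law, so it is enough to show that $S(\Delta,\bar\beta)\ge0$.

The variables $s=u\cdot q_j$ and $\zeta=u\cdot z$ are independent. Almost surely $\Delta(u)=\RR(|\zeta|-|s|)\one_{s\zeta<0}$. Thus $0\le\Delta\le|\zeta|\one_{|s|\le|\zeta|}$, and integrating over $s$ first gives
\begin{equation}\label{del}
\Ex[\rho(s)\Delta]=O(|z|^{3/2}),\qquad \Ex[(1+|u|)\Delta]=O(|z|^2).
\end{equation}
By \eqref{hb}, $\Ex[h_j\bar\beta]=-1+\frac12\Ex[h_j\Delta]\le-\frac12$. Also $\Ex\bar\beta\ge0$. If $u\in U$ and $\Delta(u)\ne0$, then $|s|\le L|z|\le L^{-4}$. For such $u$, \eqref{hb} and \eqref{loc} give
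\begin{equation}\label{up}
K\bar\beta(u)\ge\tfrac12B\rho(s)-O(L^{19})\ge\rho(s).
\end{equation}

Suppose first that $|z|\ge1/\Omega$. The event $\{-|z|\le s<0,\ \zeta\ge2|z|,\ u\in U\}$ has probability at least $c|z|$. On it $\Delta\ge|z|$ and $\rho(s)\ge|z|^{-1/2}$. So \eqref{up} gives $\Ex S(\Delta,\bar\beta)\ge c|z|^{3/2}$. By \eqref{loc} and \eqref{del}, $\|K\Delta\|_\infty\lesssim\sqrt\Omega\,|z|^{3/2}$. We may therefore apply Lemma \ref{conc} to $\Delta\one_U/(L|z|)$ and $\bar\beta\one_U/(2L)$, with $\mu=L|z|$ and a suitable $T\lesssim\Omega$. It gives
\[
|S(\Delta,\bar\beta)-\Ex S(\Delta,\bar\beta)|\lesssim|z|^{3/2}\sqrt{\Omega/m}.
\]
By the assumption on $m$, $S(\Delta,\bar\beta)\ge\frac c2|z|^{3/2}$.

Suppose next that $|z|<1/\Omega$. Write
\[
S(\Delta,\bar\beta)=\frac1m\sum_i\Delta(u_i)\kappa_i,\qquad
\kappa_i=\frac1m\sum_lK(u_i,v_l)\bar\beta(v_l).
\]
By Hoeffding's inequality, $|\kappa_i-K\bar\beta(u_i)|>\sqrt\Omega/L$ has probability at most $2\exp(-m/(L^{C'}\Omega))$ for an absolute $C'$. This is at most $e^{-L^2}/m$ by the assumption on $m$. Passing from the net to all $z$, we may assume $|\kappa_i-K\bar\beta(u_i)|\le2\sqrt\Omega/L$ for all $i$ and $z$. A nonzero term of the sum has $u_i\in U$ and $|u_i\cdot q_j|\le L/\Omega$. Then \eqref{up} gives $\kappa_i\ge\sqrt{\Omega/L}-2\sqrt\Omega/L>0$. So every term is nonnegative.
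\end{proof}

Using several batches, we can now meet the targets exactly. For an image $y$ write $j_t=j(p_t(y))$.

\begin{theorem}\label{major}
There is an absolute constant $C$ with the following property. Let $x$ be $(k,L)$-generic, $L\ge L_0(f,k,b)$ and $N\ge L^C\sqrt n$. Fix symmetric matrices with $\|Q_j\|\le1$. With probability at least $1-e^{-L}$ over the filters, every image $y$ of every size satisfies
\begin{equation}\label{maj}
\frac1M\sum_tp_t(y)^\top Q_{j_t}\,p_t(y)-\frac1n\sum_jp_j(x)^\top Q_j\,p_j(x)\le L^CE(y).
\end{equation}
\end{theorem}

\begin{proof}
Except with probability $e^{-cN}$, at least $cN$ filters lie in the shell. Condition on which ones they are, and form $J=\lceil L\rceil$ independent batches with $m=\lfloor N/L^2\rfloor$.

Start from any targets $Q^{(0)}_j$ of norm at most $2$. For $i=0,\dots,J-1$, apply Lemma \ref{batch} with batch $i$ and targets $Q^{(i)}$ to get $A^{(i)}$, and put
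\[
Q_j^{(i+1)}=2\big(Q_j^{(i)}-H_j(A^{(i)})\big).
\]
The new targets have norm at most $2$ and are independent of the later batches. The matrix $A=\sum_i2^{-i}A^{(i)}$ is admissible, and
\[
\|A\|_F\lesssim\sqrt n/N,\qquad \|H_j(A)-Q_j^{(0)}\|\le2^{1-J}.
\]

The space of $n$-tuples of symmetric matrices has dimension $n_*\le nd^2$. Run this construction, on the same batches, for the $2n_*$ starting targets $Q\pm e$, where $e$ ranges over a Frobenius orthonormal basis. The total failure probability is at most $e^{-cN}+2n_*Je^{-L^2/2}\le e^{-L}$. Each resulting tuple $H(A)$ is within $2^{1-J}\sqrt{nd}<n_*^{-1/2}$ of its starting target.

Every linear functional of norm one is at most $-n_*^{-1/2}$ on one of the vectors $\pm e$. So no hyperplane separates $Q$ from the $2n_*$ tuples $H(A)$, and $Q$ lies in their convex hull. The corresponding convex combination $A$ is admissible, has $\|A\|_F\lesssim\sqrt n/N$, and satisfies $H_j(A)=Q_j$ for all $j$.

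It follows that $g_A(p)\ge p^\top Q_{j(p)}p$ for every nonzero $p\ge0$, with equality at the patches of $x$. The left side of \eqref{maj} is therefore at most $\langle A,G^y-G^x\rangle\le\|A\|_F\|G^y-G^x\|_F\lesssim E(y)$.
\end{proof}

\section{Images of Low Energy are Collages}

The label $j_t$ tells us which patch of $x$ most resembles the patch of $y$ at $t$. Let $a_t\,p_{j_t}(x)$ be the orthogonal projection of $p_t(y)$ onto $\mathbb Rq_{j_t}$, and let
\[
r_t=|p_t(y)-a_t\,p_{j_t}(x)|.
\]
We call $a_t$ the \emph{contrast}. It lies in $[b,1/b]$, because the ratio of any two pixel values does. For $e\in\{(1,0),(0,1)\}$, call the edge $(t,t+e)$ a \emph{seam} if $j_{t+e}\ne j_t+e$. Across any other edge, neighboring patches of $y$ come from neighboring places in $x$. Put
\[
D(y)=\frac1M\Big(\sum_tr_t^2+\sum_{t,e}(a_{t+e}-a_t)^2+\#\{\text{seams}\}\Big).
\]

\begin{theorem}\label{main}
Let $x$ be $(k,L)$-generic, $L\ge L_0(f,k,b)$ and $N\ge L^C\sqrt n$, where $C$ is a large absolute constant. With probability at least $1-e^{-L}$ over the filters, every image $y$ of every size satisfies
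\[
D(y)\le L^CE(y).
\]
\end{theorem}

\begin{proof}
Theorem \ref{major} with $Q_j=I-q_jq_j^\top$ gives $M^{-1}\sum_tr_t^2\lesssim E(y)$. The core $\check p_{t+e}(y)$ is part of both $p_t(y)$ and $p_{t+e}(y)$. Comparing its two approximations gives
\[
|a_t\,\check p_{j_t+e}(x)-a_{t+e}\,\check p_{j_{t+e}}(x)|\le r_t+r_{t+e}.
\]
By \eqref{gen}, the left side is always at least $|a_{t+e}-a_t|/L$, and at a seam it is at least $b/L$. Square and sum over the edges.
\end{proof}

If $E(y)=0$, there are no seams and no residuals, and the contrast is constant. So $y$ is a multiple of a shifted periodic repetition of $x$, and the multiple is one provided $G^x\ne0$. This is the conclusion of [3], here for images and local filters. At positive energy we get the following picture.

\begin{corollary}
On the event of Theorem \ref{main}, let $y$ be any image and $\ell\ge1$ an integer. The canvas can be cut along a translate of a fixed grid into $\lceil\sqrt M/\ell\rceil^2$ rectangles of sides at most $\ell$, with a translation $t\mapsto j'_t$ from each rectangle into the exemplar, so that
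\[
\frac{\#\{t:j'_t\ne j_t\}}{M}\le\ell D(y),\qquad
\frac1M\sum_t|y_t-a_t\,x_{j'_t}|^2=O(\ell D(y))\lesssim\ell E(y).
\]
\end{corollary}

\begin{proof}
Fix $o\in\{0,\dots,\ell-1\}^2$, and join $t$ to $t+o$ by moving horizontally and then vertically. If $j_{t+o}\ne j_t+o$, this path contains a seam. As $t$ varies, each edge is used at most $\ell$ times. This count, together with Cauchy--Schwarz along the path, gives
\begin{equation}\label{path}
\frac{\#\{t:j_{t+o}\ne j_t+o\}}M\le\ell D(y),\qquad
\frac1M\sum_t(a_{t+o}-a_t)^2\le2\ell^2D(y).
\end{equation}
Translate the grid uniformly at random. In the rectangle with corner $t$, put $j'_{t+o}=j_t+o$. By \eqref{path} the first claim holds on average, hence for some translate. The error $|y_t-a_tx_{j'_t}|$ is at most $r_t$ where $j'_t=j_t$, and at most $1/b$ elsewhere.
\end{proof}

Thus an image of energy $\eps$ is made of copied pieces of side about $L^{-C}/\eps$. For small $\eps$ these are far larger than the filters, which suggests that larger receptive fields add little. To make this precise, let $P_t(y)$ be the $R\times R$ window of $y$ at $t$, read periodically. Let $\phi$ be a map from windows to a Euclidean space that is Lipschitz and satisfies $\phi(aP)=a\phi(P)$ for $a\ge0$. Scale it to have Lipschitz constant one when windows carry the root mean square norm, and put
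\[
G^y_\phi=\frac1M\sum_t\phi(P_t(y))\,\phi(P_t(y))^\top .
\]
Any layer of a bias-free CNN with ReLUs and max or average pooling, evaluated at every position, is of this form. The depth, width and weights are arbitrary.

\begin{theorem}\label{deep}
Under the assumptions of Theorem \ref{main}, fix such a map $\phi$ independently of the filters. With probability at least $1-21e^{-L}$, every image $y$ of every size satisfies
\[
\|G^y_\phi-G^x_\phi\|_F\le L^CR\sqrt{E(y)} .
\]
\end{theorem}

\begin{proof}
The left side is at most $2$, so assume $E(y)\le1$. Put $\Phi_j=\phi(P_j(x))\phi(P_j(x))^\top$, which has $\|\Phi_j\|_F\le1$. For each offset $o$ in the window,
\[
|y_{t+o}-a_tx_{j_t+o}|\le r_{t+o}+|a_{t+o}-a_t|+b^{-1}\one_{j_{t+o}\ne j_t+o}.
\]
By \eqref{path}, the mean square of this over $t$ and $o$ is $O(R^2D(y))$. Since $\phi$ is homogeneous and Lipschitz, Theorem \ref{main} gives
\[
\Big\|G^y_\phi-\frac1M\sum_ta_t^2\Phi_{j_t}\Big\|_F=O\big(R\sqrt{D(y)}\big)\lesssim R\sqrt{E(y)} .
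\]
It remains to show that the collage uses the exemplar evenly, in the sense that
\[
V(y)=\frac1M\sum_ta_t^2\Phi_{j_t}-\frac1n\sum_j\Phi_j
\]
is small. Let $\gamma$ be a matrix with independent standard normal entries. With probability at least $0.95$, $|\langle\gamma,\Phi_j\rangle|\le L$ for all $j$. For each such $\gamma$, apply Theorem \ref{major} with
\[
Q_j=\frac{\langle\gamma,\Phi_j\rangle}{L^2|p_j(x)|^2}\,q_jq_j^\top .
\]
Except with probability $e^{-L}$, it gives $\langle\gamma,V(y)\rangle\lesssim E(y)$ for all $y$. Now use Fubini's theorem and Markov's inequality. With probability at least $1-20e^{-L}$ over the filters, this bound holds for all $y$ and all $\gamma$ in a set of measure at least $0.9$. For any $y$, the set where $\langle\gamma,V(y)\rangle\ge\|V(y)\|_F$ has measure more than $0.15$. The two sets meet, so $\|V(y)\|_F\lesssim E(y)\le\sqrt{E(y)}$.
\end{proof}

\section{The Variability of Generated Textures}

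We now count the images of low energy. To avoid counting changes of contrast, we compare normalized patches:
\[
\operatorname{dist}(y,y')=\frac1M\sum_t\left|\frac{p_t(y)}{|p_t(y)|}-\frac{p_t(y')}{|p_t(y')|}\right|.
\]
The \emph{variability} $\mathcal V_\delta(\eps)$ is the logarithm of the largest number of images with $M$ pixels that have energy at most $\eps$ and pairwise distances greater than $\delta$.

By a \emph{random texture} we mean an image obtained by applying a fixed measurable function to each window, of a fixed size, of an i.i.d.\ field, and then adding independent i.i.d.\ pixel noise with bounded density. The resulting values must lie in $[b,1]$. In this section, constants written $c$ or $O(\cdot)$ may also depend on the law of the texture and on $\delta$.

\begin{theorem}\label{var}
Let $x$ be a random texture, independent of the filters. Fix an even $k\ge2$, a filter size with $(f-1)^2\ge4k^3$, and a sufficiently small $\delta>0$. Put $L=n^{1/k}$, and let
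\[
L/\sqrt n\le\eps\le1,\qquad M\ge Ln/\eps^2 .
\]
The following hold with probability tending to one as $n\to\infty$, where $C$ is a large absolute constant.
\begin{itemize}
\item[(a)] If $N\ge L^C\sqrt n$, then $L^{-C}\eps^2M\le\mathcal V_\delta(\eps)\le L^C\eps^2M$.
\item[(b)] If $N^2\log n=o(n)$, then $\mathcal V_\delta(\eps)\ge cM$. Moreover, some image of energy at most $\eps$ has $r_t>1/L$ at $99\%$ or more of its positions. If the ReLU is removed from the model, both statements hold for every $N$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} By Lemma \ref{noise}, applied conditionally on the noiseless image, $x$ is $(k,L)$-generic with probability tending to one. By Theorem \ref{main}, every image of energy at most $\eps$ has $D(y)\le\eps'$, where $\eps\le\eps'\lesssim\eps$. Rounding pixel values shows that $\mathcal V_\delta(\eps)=O(M)$. This suffices unless $\eps'$ is less than a small constant.

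In that case apply the Corollary with $\ell=\lfloor\delta/(10\eps')\rfloor\le\sqrt M$. The normalized patches of $y$ are within mean distance $O(\sqrt{\eps'})+2\ell\eps'<\delta/2$ of the field $(q_{j'_t})$. There are at most $Mn^{\lceil\sqrt M/\ell\rceil^2}$ such fields, and images at distance more than $\delta$ have different ones. Since $\log M\le\sqrt M\le\eps^2M$, we get $\mathcal V_\delta(\eps)\lesssim\eps^2M$.

\emph{A random image of low energy.} Condition on the filters. Let $\xi$ be the i.i.d.\ field, including the pixel noise, that generates $x$. Each patch depends on $\xi$ only through a window of fixed side $R_0$ containing its position. We treat both cases at once by choosing a statistic $Y$ of $\xi$ and a length $\ell$.
\begin{itemize}
\item In case (a), let $Y=\xi$ and $\ell=\lceil\sqrt L/\eps\rceil$.
\item In case (b), let $Y$ be $G^x$ with its entries rounded to multiples of $1/n$, and let $\ell=\lfloor\sqrt n/2\rfloor$. Without the ReLU, round instead the matrix $n^{-1}\sum_jp_j(x)p_j(x)^\top$.
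\end{itemize}
In each case $Y$ determines $G^x/N$ to within $O(1/n)$ in Frobenius norm, and $\sqrt L/\eps\le\ell\le\sqrt n/2$.

Cut the canvas into a grid of tiles with sides between $\ell$ and $2\ell$. The interior of a tile consists of its sites at distance more than $R_0$ from all other tiles. For each tile $I$, independently given $\xi$, draw a field $\xi^I$ from the conditional law of $\xi$ given $Y$, and a uniform shift $\tau_I$. Put $\xi'_t=\xi^I_{t+\tau_I}$ on the interior of $I$, and fill all remaining sites with fresh independent values. Let $y$ be the texture generated by $\xi'$. Call $t$ \emph{inner} if its window lies in the interior of its tile. All but a fraction $O(1/\ell)$ of the positions are inner. Unconditionally, $\xi'$ is i.i.d.\ on the union of the windows of any one tile.

Let $X_t$ be the matrix with entries $\RR(w_i\cdot p_t(y))\RR(w_l\cdot p_t(y))/N$, minus $\Ex G^x/N$. In the linear model omit $\RR$. Let $X=(G^x-\Ex G^x)/N$. These matrices are centered and have Frobenius norm $O(1)$, and
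\[
E(y)=\sqrt n\,\Big\|\frac1M\sum_tX_t-X\Big\|_F .
\]
For inner $t$ we have $\Ex[X_t\mid\xi]=\Ex[X\mid Y]=X+O(1/n)$. For any $t\in I$, $\Ex[X_t\mid\xi,\xi^I]$ is the average over all $n$ shifts of a bounded centered local function of $\xi^I$. So its root mean square norm is $O(n^{-1/2})$. The same bound then holds for $\Ex[X_t\mid\xi]$, and it also holds for $X$. Hence the conditional mean of $M^{-1}\sum_tX_t-X$ given $\xi$ has root mean square norm $O(1/(\ell\sqrt n))$.

Given $\xi$, the sums $\sum_{t\in I}X_t$ over tiles that do not touch are independent. Each has unconditional mean square norm $O(|I|)$. So the expected conditional variance of $M^{-1}\sum_tX_t$ is $O(1/M)$. Altogether,
\[
\Ex[E(y)^2]=O(\ell^{-2}+n/M)=O(\eps^2/L).
\]
Thus $\Pb(E(y)\le\eps\mid\xi)\ge\frac12$ with probability tending to one. The closed balls of radius $\delta$ around a maximal separated family cover all images of energy at most $\eps$. Therefore
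\begin{equation}\label{cover}
\mathcal V_\delta(\eps)\ge-\log2-\log\sup_{y'}\Pb\big(\operatorname{dist}(y,y')\le\delta\mid\xi\big).
\end{equation}
Let $v_0>0$ be the mean distance between normalized patches of two independent samples of the texture, and take $\delta\le v_0/8$.

\emph{Lower bound in (a).} By the finite range of dependence, $n^{-2}\sum_{j,j'}|q_j-q_{j'}|\to v_0$ in probability. By the triangle inequality we may then assume $n^{-1}\sum_j|q_j-q|\ge v_0/3$ for every vector $q$. At an inner position $t\in I$, the normalized patch of $y$ is $q_{t+\tau_I}$. So, given $\xi$, the inner positions of the different tiles make independent contributions to $\operatorname{dist}(y,y')$. Each contribution is at most $8\ell^2/M$, and their total mean is at least $v_0/4$. By Hoeffding's inequality, the probability in \eqref{cover} is at most $e^{-cM/\ell^2}$. Hence $\mathcal V_\delta(\eps)\ge c\eps^2M/L$.

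\emph{Part (b).} Here $Y$ takes $e^{o(n)}$ values. With probability tending to one, the observed value therefore has probability at least $e^{-o(n)}$. The conditional law of each $\xi^I$ then has density at most $e^{o(n)}$ with respect to the i.i.d.\ law. There are $O(M/n)$ tiles. So, given $\xi$, the law of $y$ has density at most $e^{o(M)}$ with respect to that of a fresh sample $\tilde y$ of the texture on the whole canvas.

For every $y'$ we have $\Ex\operatorname{dist}(\tilde y,y')\ge v_0/2$. Changing one value of the underlying field changes this distance by $O(1/M)$. The bounded differences inequality [16] gives $\Pb(\operatorname{dist}(\tilde y,y')\le\delta)\le e^{-cM}$, and \eqref{cover} gives $\mathcal V_\delta(\eps)\ge cM$.

A patch of $\tilde y$ has bounded density. It lies within $1/L$ of one of the $n$ lines $\mathbb Rq_j$ with probability $O(nL^{1-d})=o(1)$, since $d-1>k$. By bounded differences again, this happens at more than $1\%$ of the positions with probability at most $e^{-cM}$. For $y$ the probability is at most $e^{-cM+o(M)}<\frac12$. So some image of energy at most $\eps$ avoids this event.
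\end{proof}

Part (a) shows that on these canvases the piece size $1/\eps$ of the Corollary is correct up to powers of $L$. Part (b), with $\eps=L/\sqrt n$ and $k$ large, shows that the conclusion of Theorem \ref{main} fails when $N^2\log n=o(n)$.

\section{Connections to Previous Work}

The closest theorem is the uniqueness result of Mongia et al.\ [3], which concerns zero energy. Ustyuzhaninov et al.\ [2] argued that the set of approximate matches is the right object to study, and raised the trade-off between similarity and variability. Theorem \ref{var} gives the exponent of that trade-off in our setting. Theorem \ref{deep} can be read as a nonlinear counterpart to the result of [3] that a wide linear layer does not need pretrained weights.

Copying by statistical texture models has been seen in experiments. Webster [4] observed that synthesis with too many random filters converges to a shift of the exemplar. His innovation capacity measures the incoherence of the nearest neighbor map, and our seam density is a version of it. Brochard et al.\ [5] observed that rectified wavelet covariances memorize patches when there are too many statistics. Image quilting [6] builds collages on purpose, and the first term of $D(y)$ is a contrast invariant form of the patch energy of Kwatra et al.\ [7]. Li et al.\ [8] identified the Gram loss with a kernel distance between feature distributions. Kamb and Ganguli [9] derived patch mosaics for convolutional diffusion models, by a different mechanism.

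The function $g_A$ is a dual certificate, as used in super-resolution [10]. The correction by successive batches is the golfing scheme of Gross [11], which Poon et al.\ [12] adapted to measures. Their theorem requires independent, twice differentiable random features, at least as many as there are atoms. Here the features have kinks, and only about $\sqrt n$ independent filters are available for $n$ atoms. Zhou and Ge [13] use dual certificates built from ReLU units with exact Gaussian expectations. A square root saving from taking all pairs of random parameters appears for Fourier measurements in H\"ugel et al.\ [14]. The main additional device in our proof is the singular profile $h$, which controls the kinks at all scales.

\section{Discussion}

For generic exemplars and pixel values bounded away from zero, we have shown that a wide random ReLU layer makes Gram matching a form of patch copying. Up to powers of $L$, the change occurs at $\sqrt n$ filters, and at the energy of an independent sample. Beyond that point, one mechanism yields large scale structure, agreement with bias-free deep networks, and reduced variability. The description applies to every image of low energy, and in particular to every local minimum of low energy.

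The results have limits. The constants are large and we have not optimized them, so the theorems give no numerical prediction for $11\times11$ filters. We do not describe local minima of high energy, or show that gradient descent avoids them. The matching bounds of Theorem \ref{var} require a canvas larger than the exemplar. When $M=n$, Theorems \ref{main} and \ref{deep} still hold, but the pieces may be forced to be larger than we prove. Finally, we do not know whether the square root in Theorem \ref{deep} is necessary.

\end{document}
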